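# Counting Neurons for Chaos: A Sharp Threshold for Forecasting with Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network driven by measurements of a chaotic system can forecast exactly only if its state retains enough information. Takens-type guarantees assume that the network forgets fast enough for its state to be a differentiable function of the hidden state, which excludes networks with long memory. We remove this assumption. For contracting, controllable analytic networks, including tanh and linear networks, and for almost every sensor, exact forecasting is possible when the number of neurons $n$ exceeds the Kaplan–Yorke dimension $D$ of the source and network together. It is impossible when $n<D$ for conservative chaotic sources in any dimension and for two classes of dissipative sources. In these cases we also prove the conjectured formula $\min(n,D)$ for the dimension of the network's state distribution.

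## 1 Introduction

How many neurons does it take to forecast a chaotic signal? Is the answer set by the dimension of the hidden system? Does a longer memory help? These questions arise in reservoir computing, where a fixed recurrent network summarizes a time series and only a readout is trained (Jaeger and Haas, 2004).

The customary answer borrows from delay embedding: about $2m+1$ neurons should suffice for an $m$-dimensional source. The supporting theorems need the network state to depend differentiably on the hidden state. When the network forgets slowly, this dependence is typically only Hölder continuous, and the states form a fractal whose dimension can far exceed $m$. To our knowledge, no sharp condition for forecasting was known in this regime, even for linear networks.

We obtain one by perturbing the sensor at random, once, before the network is run. The dynamics stay deterministic. However, a chaotic orbit keeps visiting new locations, and there the perturbation behaves like fresh input noise. Controllability turns $n$ consecutive scalar perturbations into variation in all $n$ coordinates of the state. We use this twice along an orbit: at the present time, and at a past time when the orbit departs from a competing one. The result is a collision probability sharp enough to locate the threshold.

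**Contributions.** We prove that exact forecasting is possible when $n>D$, for every smooth chaotic source. We prove the converse for three classes of sources, along with a formula for the dimension of the state distribution. For every chaotic source, we show that the network must contract volume at least as fast as the source produces entropy. All of these results allow nonlinear networks with unequal contraction rates.

### 1.1 Background

Takens (1981) and Sauer, Yorke and Casdagli (1991) established embedding by delay coordinates. Barański, Gutman and Śpiewak (2020, 2024) studied almost sure reconstruction and prediction from delays, where the dimension of the source is decisive.

For echo state networks with recurrent matrix $A$, driven by a map $\phi$, Hart, Hook and Dawes (2020) proved embedding with positive probability when $n>2m$ and $\|A\|<\min(1,1/\|D\phi^{-1}\|_\infty)$. Grigoryeva, Hart and Ortega (2023) proved generic embedding for linear networks, assuming a $C^2$ synchronization map and finitely many periodic orbits. Ng and Kutz (2026) also relate linear networks to delay embeddings. Lu, Hunt and Ott (2018) argued heuristically that large reservoirs give one-to-one representations.

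Slow contraction is known to destroy differentiability (Hunt, Ott and Yorke, 1997). Badii et al. (1988) predicted the resulting increase in dimension from the Kaplan–Yorke conjecture (Frederickson et al., 1983). Carroll (2020) and J. Hart (2024) examined it numerically in reservoirs. Rigorous results cover a scalar linear filter over a toral automorphism (Kaplan, Mallet-Paret and Yorke, 1984), coupled baker's maps (Gröger and Hunt, 2013), and compositions of independent random maps (Ledrappier and Young, 1988).

Our proof uses the potential-theoretic and $L^2$ methods of Falconer (1988), Peres and Solomyak (1996), and Jordan, Pollicott and Simon (2007). The volume estimate follows Mañé (1981), and the function $H$ below appears in Thieullen (1991). Cheng, Hardt and Mendler-Dünner (2023) use shocks at consecutive times, with a rank condition, to give the output of a deterministic controller a density. We need a quantitative form of that mechanism. Our main difficulty is that a single frozen perturbation is shared by all orbits at all times.

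## 2 Model

The source is a $C^2$ diffeomorphism $\phi$ of a closed connected Riemannian manifold $M$ of dimension $m$, with an ergodic probability measure $\mu$. Write $\psi=\phi^{-1}$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the Lyapunov exponents of $\phi$. A sensor $\omega\in C^2(M)$ drives a network with state $z_t\in\mathbb R^n$:
$$x_t=\phi(x_{t-1}),\qquad z_t=F(z_{t-1},\omega(x_t)).$$

**Assumption 1 (Chaotic source).** The entropy $h=h_\mu(\phi)$ is positive.

**Assumption 2 (Contracting network).** The map $F$ is real analytic with bounded first and second derivatives. The matrix $\partial_zF$ is everywhere invertible, and $\|\partial_zF\|\le\rho<1$.

By contraction, there is a unique continuous $f_\omega:M\to\mathbb R^n$ satisfying
$$f_\omega(x)=F(f_\omega(\psi x),\omega(x)),\tag{1}$$
and $z_t-f_\omega(x_t)\to0$. The *state distribution* is $\nu_\omega=(f_\omega)_*\mu$. The *forecasting risk* is
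$$\mathcal R(\omega)=\min_{g\text{ Borel}}\int|\omega(\phi x)-g(f_\omega(x))|^2\,d\mu(x).$$
Since $f_\omega$ has compact range, this is also the infimum over polynomials or any other universal class of readouts. Forecasting is *exact* if $\mathcal R(\omega)=0$.

Let $-\chi_1\ge\dots\ge-\chi_n$ be the Lyapunov exponents of the products of $\partial_zF$ along synchronized trajectories. The *forgetting rates* $\chi_j>0$ may depend on $\omega$. Define
$$H(t)=\sum_{i=1}^m(t+\lambda_i)^+,\qquad D(\omega)=\inf_{t>0}\frac{H(t)+\sum_{j=1}^n(t-\chi_j)^+}{t}.\tag{2}$$
This is the Kaplan–Yorke dimension of the coupled system. To recover its usual form, order all $m+n$ exponents as $\gamma_1\ge\gamma_2\ge\cdots$, and let $k$ be the last index with $\gamma_1+\dots+\gamma_k\ge0$. The infimum is attained at $t=|\gamma_{k+1}|$ and equals $k+(\gamma_1+\dots+\gamma_k)/|\gamma_{k+1}|$. If $k=m+n$, it equals $m+n$.

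### 2.1 Running example

Take the cat map $\phi(x)=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)x$ on the two-dimensional torus with Lebesgue measure. Its exponents are $\pm h$, where $h\approx0.9624$. The networks $\tanh(Az+Wu+b)$ and $Az+Wu$ satisfy Assumption 2 whenever $A$ is invertible and $\|A\|<1$. The differentiability condition quoted above requires $\|A\|<0.382$.

## 3 Exact forecasting from a typical sensor

### 3.1 Key assumptions

The input must be able to reach every direction of the state space.

**Assumption 3 (Controllability).** There is an equilibrium $z_*=F(z_*,u_*)$ at which $A_*=\partial_zF$ and $W_*=\partial_uF$ make $[W_*,A_*W_*,\dots,A_*^{n-1}W_*]$ invertible.

For both example networks with zero bias, this is Kalman's rank condition on $(A,W)$, which holds for almost all weights. We must also exclude exceptional sensors, such as constants.

**Assumption 4 (Typical sensor).** We have $\omega=\omega_0+\xi$, where $\omega_0\in C^2(M)$ is arbitrary and $\xi$ is a centered Gaussian element of $C^2(M)$. Its Cameron–Martin space $\mathcal H$ contains $C^q(M)$ continuously for some integer $q\ge2$.

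A sufficiently smooth Matérn field qualifies, however small its amplitude. Our conclusions therefore hold for a prevalent set of sensors in $C^k(M)$, for every finite $k\ge2$.

The converse uses a condition on $\mu$. Recall that an SRB measure has absolutely continuous conditional measures on unstable manifolds.

**Definition 1 (Physical regime).** The system is in the *physical regime* if at least one of the following holds.

- (a) The measure $\mu$ is absolutely continuous.
- (b) The measure $\mu$ is SRB and $m=2$.
- (c) The measure $\mu$ is SRB with no zero exponent, and $\chi_n\le|\lambda_i|$ for every negative $\lambda_i$.

### 3.2 General threshold result

Assumptions 1–4 are in force throughout, and all proofs are in Appendix A. Call $f_\omega$ *essentially injective* if it is injective on a Borel set of full $\mu$-measure.

**Proposition 1.** Almost surely, $\mathcal R(\omega)=0$ if and only if $f_\omega$ is essentially injective.

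**Theorem 1.** Almost surely, the following hold.

1. If $n>D(\omega)$, then $\mathcal R(\omega)=0$.
2. If $n<D(\omega)$ and the system is in the physical regime, then $\mathcal R(\omega)>0$.
3. If $\chi_1+\dots+\chi_n<h$, then $\mathcal R(\omega)>0$.

Parts 1 and 3 need no condition on $\mu$ beyond Assumption 1. Part 3 resembles the data-rate theorems of control (Nair and Evans, 2004): the network must free volume in its state space as fast as information arrives. The next result describes the geometry behind the threshold.

**Theorem 2.** Almost surely, in the physical regime,
$$\dim_H\nu_\omega=\min(n,D(\omega)),$$
and $\nu_\omega$ is absolutely continuous if $D(\omega)>n$.

Here $\dim_H$ is the least Hausdorff dimension of a set of full measure. The theorems concern noiseless observations and give no rate for learning the readout. They leave open the boundary $n=D$, and the exact threshold outside the physical regime.

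## 4 Explicit neuron counts for slow and linear networks

Let $m_+$ be the number of positive exponents of the source.

**Corollary 1.** Almost surely, in case (c), forecasting is exact if $\sum_{j\le n-m_+}\chi_j>h$, and is not exact if $\sum_{j\le n-m_+}\chi_j<h$.

**Corollary 2.** Let $\mu$ be absolutely continuous and $F(z,u)=\rho Oz+Wu$, with $O$ orthogonal. Put
$$n_*=\sum_{i=1}^m\left(1+\frac{\lambda_i}{\log(1/\rho)}\right)^+.$$
Almost surely, forecasting is exact if $n>n_*$, and is not exact if $n<n_*$.

For the cat map, the smallest such network that forecasts exactly has 11 neurons at $\rho=0.9$ and 97 neurons at $\rho=0.99$. In general $n_*\sim h/(1-\rho)$ as $\rho\to1$. The required size is then entropy times memory length, and no bound in terms of $m$ alone is possible.

## A Proofs

Scale the metric so that $\operatorname{diam}M\le1$. Fix $\beta\ge1$ such that $\phi$ and $\psi$ are $e^\beta$-Lipschitz. Since $\mu$ is ergodic and $h>0$, almost every point is nonperiodic. We often write $f$ for $f_\omega$.

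Unrolling (1) gives $f_\omega(x)=\Phi(u_0,u_1,\dots)$, where $u_j=\omega(\psi^jx)$. Let $\Gamma=[\partial_0\Phi,\dots,\partial_{n-1}\Phi]$, and write $\Gamma_\omega(x)$ for its value at these inputs. The chain rule and Assumption 2 give
$$|\partial_j\Phi|\le c\rho^j,\qquad\|\Gamma(u)-\Gamma(u')\|\le c\|u-u'\|_\infty.\tag{3}$$

We use the following published results.

**(F1)** A compactly supported ergodic measure of a $C^2$ map has Hausdorff dimension at most its Kaplan–Yorke dimension (Ledrappier, 1981).

**(F2)** Consider a bounded matrix cocycle with bounded inverse over an invertible ergodic system, and let $\theta>0$. A measurable change of basis $T(x)$ makes it block diagonal, with one block for each exponent $\gamma$ and singular values in $[e^{\gamma-\theta},e^{\gamma+\theta}]$ on that block. Almost everywhere, $\|T(\psi^kx)^{\pm1}\|=e^{o(k)}$ (Katok and Hasselblatt, 1995, Theorem S.2.10).

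**(F3)** Let $B_K(x,\varrho)=\{y:d(\psi^kx,\psi^ky)\le\varrho\text{ for }0\le k<K\}$, and let $R_K(x,\varrho)$ be the first return time of $x$ to this set under $\psi$. Almost everywhere,
$$\lim_{\varrho\to0}\liminf_K\frac{-\log\mu(B_K(x,\varrho))}K=\lim_{\varrho\to0}\liminf_K\frac{\log R_K(x,\varrho)}K=h$$
(Brin and Katok, 1983; Varandas, 2009).

**(F4)** If $\mu$ is SRB, then $h=\sum_i\lambda_i^+$. For each $\varrho>0$, there is a measurable partition into pieces of local unstable manifolds whose backward iterates all have diameter at most $\varrho$. Its conditional measures have local dimension $m_+$ almost everywhere (Ledrappier and Young, 1985). If also $m=2$, then $\lambda_2<0$ and $\mu$ has local dimension $1+h/|\lambda_2|$ almost everywhere (Young, 1982).

**(F5)** A $C^1$ random field from an open subset of $\mathbb R^d$ to $\mathbb R^{d+1}$, whose values have locally uniformly bounded densities, almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11).

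### A.1 Auxiliary results

**Lemma 1 (Localization).** Let $p_1,\dots,p_d\in\mathcal H$ be linearly independent, with norms at most one. For every Borel set $E\subset C^2(M)$,
$$\mathbb P(\omega\in E)\le c_d\sup_{w\in E}\operatorname{Leb}\Big\{a\in[-1,1]^d:w+\sum_i a_ip_i\in E\Big\}.$$

*Proof.* Let $G$ be the Gram matrix of the $p_i$. Decompose $\xi=\xi'+\sum a_ip_i$, where $a\sim N(0,G^{-1})$ is independent of $\xi'$. Condition on $\xi'$ and tile $\mathbb R^d$ by unit cubes. In each cube that meets the event, choose a point of the event as $w$. The volume of the event in that cube is then at most the displayed supremum.

Points $a,\tilde a$ of one cube satisfy $|G^{1/2}(a-\tilde a)|\le d$. So the maxima of the density over the cubes sum to at most $c_d=(2\pi)^{-d/2}\int e^{-((|v|-d)^+)^2/2}dv$. ∎

**Lemma 2 (Nondegeneracy).** Almost surely, for $\mu$-almost every $x$, the matrix $\Gamma_\omega(x)$ is invertible and $f_\omega(x)\ne f_\omega(\psi^jx)$ for all $j\ge1$.

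*Proof.* First, a nonzero real analytic function $g$ on $C(M)$ vanishes with probability zero. To see this, fix a countable dense set of smooth directions. At any zero of $g$, some iterated derivative in these directions is nonzero. Taking one of least order places that zero in one of countably many sets $\{\tilde g=0,\ \partial_p\tilde g\ne0\}$. Such a set meets every line parallel to $p$ in a countable set, so it is null by Lemma 1.

The analytic implicit function theorem applied to (1) shows that $\omega\mapsto f_\omega$ is analytic on $C(M)$. Fix a nonperiodic $x$. The analytic function $\det\Gamma_\omega(x)$ is nonzero at $\omega\equiv u_*$, by Assumption 3.

At that same sensor, differentiate $f_\omega(x)-f_\omega(\psi^jx)$ along a bump of height one centered at $x$. As the support shrinks, (3) and dominated convergence show that the derivative tends to $W_*\ne0$. This analytic function is therefore not identically zero either. Fubini's theorem finishes the proof. ∎

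**Lemma 3 (Collisions and densities).** If $\sigma$ is a finite measure on $\mathbb R^n$ and
$$I(\sigma)=\liminf_{r\to0}r^{-n}(\sigma\times\sigma)\{|z-z'|\le r\}<\infty,$$
then $\sigma$ has a density with $\|\sigma\|_{L^2}^2\le cI(\sigma)$, where $c$ depends only on $n$.

*Proof.* Convolve $\sigma$ with the uniform distribution on a ball of radius $r/2$. The squared $L^2$ norm of the result is at most $cr^{-n}(\sigma\times\sigma)\{|z-z'|\le r\}$. Take a weak $L^2$ limit. ∎

**Lemma 4 (Slow recurrence).** For $\mu$-almost every $x$,
$$\min_{0\le i<j\le K}d(\psi^ix,\psi^jx)=e^{-o(K)}.$$

*Proof.* Fix $\varepsilon\in(0,1)$. Suppose $d(x,\psi^jx)\le e^{-\varepsilon K}$ for some $1\le j\le K$. Then $R_{\lfloor\varepsilon K/(2\beta)\rfloor}(x,\varrho)\le K$ whenever $\varrho\ge e^{-\varepsilon K/2}$. By (F3) and $h>0$, for almost every $x$ this occurs for only finitely many $K$. Hence there is a set $Y$ of positive measure on which it never occurs beyond some fixed $K$.

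By the ergodic theorem, for almost every $x$ and all large $K$, the backward orbit visits $Y$ in every subinterval of $[0,2K]$ of length $\varepsilon K/\beta$. Suppose $d(\psi^ix,\psi^jx)\le e^{-2\varepsilon K}$ with $i<j\le K$. Iterate both points until the first enters $Y$. They are then within $e^{-\varepsilon K}$ of each other, a contradiction. ∎

**Lemma 5 (Volume).** Fix $\gamma_1\ge\dots\ge\gamma_d$ and a sufficiently small $\theta>0$. Let $g_1,\dots,g_k$ be $C^1$ maps from convex open subsets of $\mathbb R^d$ to $\mathbb R^d$. Suppose $\|Dg_i-B_i\|\le\theta$, where each $B_i$ is block diagonal as in (F2). Let $g=g_k\circ\dots\circ g_1$ be defined on a Borel set $S$, with $\operatorname{diam}S\le e^{-l_0}$ and $\operatorname{diam}g(S)\le e^{-l_1}$. Then
$$\operatorname{Leb}(S)\le\exp\Big(-\sum_j\max(l_0,l_1+\gamma_jk)+c\theta k\Big),$$
where $c$ depends only on the $\gamma_j$.

*Proof.* Let $E$ be spanned by the coordinates with $l_1+\gamma_jk>l_0$. For small $\theta$, every matrix within $\theta$ of $B_i$ preserves the cone $\{v\ne0:|v_{E^\perp}|\le|v_E|\}$. By convexity, this applies to differences of points as well as to tangent vectors. Thus $\pi_E\circ g$ is injective on each slice parallel to $E$.

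The iterated tangent planes of a slice are graphs over $E$ of slope at most one. Each step therefore acts on their projections as $B_i|_E+O(\theta)$. So the Jacobian of $\pi_E\circ g$ along the slice is at least $\exp(k\sum_E\gamma_j-c\theta k)$.

Each slice of $S$ consequently has volume at most $\exp(-\sum_E(l_1+\gamma_jk)+c\theta k)$. Integrate over the projection of $S$ to $E^\perp$, whose volume is at most $e^{-l_0\dim E^\perp}$. ∎

Let $G^k_{\omega,y}(v)$ be the state reached from $v$ under the inputs $\omega(\psi^{k-1}y),\dots,\omega(y)$. It sends $f_\omega(\psi^ky)$ to $f_\omega(y)$.

**Lemma 6 (Volume in the network).** Fix $\omega$ and $\varepsilon>0$. For $\mu$-almost every $y$ and all large $K$, the following holds for all $1\le k\le2K$, $l\ge0$ and $z\in\mathbb R^n$:
$$\operatorname{Leb}\{v:|v-f_\omega(\psi^ky)|<e^{-\varepsilon K},\ |G^k_{\omega,y}(v)-z|<e^{-l}\}\le e^{-\sum_j(l-\chi_jk)^++\varepsilon K}.\tag{4}$$

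*Proof.* By contraction, these trajectories stay within $e^{-\varepsilon K}$ of the synchronized one. Center coordinates on it and apply (F2). The changes of basis and their inverses have norm $e^{o(K)}$. Each one-step derivative therefore differs from its block diagonal value by at most $e^{-\varepsilon K+o(K)}\le\theta$. Apply Lemma 5 with $\gamma_j=-\chi_j$, $l_0=0$ and $l_1=l-o(K)$, taking $\theta$ small. ∎

We need a corresponding estimate for the source. Call a continuous function $Q$ on $[0,\beta+1]$ a *profile* if the following holds for every $\varepsilon>0$. Almost all of $M$ is covered by countably many Borel sets $Y$, each with a constant $c_Y$, such that
$$\mu\big(Y\cap B(y,2e^{-l})\cap B_K(y,e^{-\varepsilon K/4})\big)\le c_Ye^{-KQ(l/K)+\varepsilon K}\tag{5}$$
for all $y\in Y$, $K\ge1$ and $0\le l\le(\beta+1)K$. The balls in (5) are closed. Intersecting covers shows that the maximum of two profiles is a profile.

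**Lemma 7 (Profiles).**

1. The constant $h$ is a profile.
2. If $\mu$ is absolutely continuous, then $H(t)$ is a profile.
3. If $\mu$ is SRB, then $h+m_+t$ is a profile. If also $m=2$, so is $t(1+h/|\lambda_2|)$.

*Proof.* In each case, group points into countably many sets on which the relevant almost-everywhere estimates are uniform. Bounded values of $K$ are absorbed into $c_Y$. Put $\varepsilon'=\varepsilon/(\beta+2)$.

*Part 1.* By (F3), we can arrange that $\mu(B_K(y,\varrho))\le c_Ye^{-(h-\varepsilon')K}$ on $Y$, with $\varrho$ fixed. This implies (5).

*Part 2.* Arrange that the density of $\mu$ is bounded on $Y$. Use exponential charts along the backward orbit of $y$, followed by (F2). As in Lemma 6, we may apply Lemma 5, now with exponents $-\lambda_i$, $k=K-1$, $l_0=l-o(K)$ and $l_1=0$.

For an absolutely continuous invariant measure, the log Jacobian is a coboundary, so $\sum_i\lambda_i=0$. Therefore $\sum_i\max(l,-\lambda_iK)=KH(l/K)$, which gives (5).

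*Part 3.* Take $\varrho$ from Part 1 and the partition of (F4) with diameter $\varrho/2$. Arrange that its conditional measures satisfy $\mu_{y'}(B(y',r))\le c_Yr^{m_+-\varepsilon'}$ for all $y'\in Y$ and $r>0$.

An atom meeting the set in (5) gives that set conditional mass at most $c_Y(4e^{-l})^{m_+-\varepsilon'}$. For large $K$, all such atoms lie in $B_K(y,\varrho)$. Integrating and using Part 1 gives (5). The last assertion follows from the local dimension of $\mu$ in (F4). ∎

### A.2 Proof of Proposition 1

An injective Borel map has a Borel inverse on its image. Essential injectivity therefore gives zero risk.

For the converse, consider the Gaussian field
$$(x,y)\mapsto\big(\omega(\phi^kx)-\omega(\phi^ky)\big)_{k=1}^{2m+1}.$$
If $x\ne y$ are nonperiodic, the pairs $\{\phi^kx,\phi^ky\}$ are distinct edges of a forest. The corresponding functionals on smooth functions are then linearly independent. So the field is nondegenerate on an open subset of $M\times M$ containing all such pairs. By (F5), almost surely, future observations separate all nonperiodic points.

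If $\omega\circ\phi=g\circ f$ almost everywhere, then $f\circ\phi=F(f,g\circ f)$ almost everywhere. On an invariant set of full measure, $f(x)$ therefore determines every future observation, and hence determines $x$. ∎

### A.3 Proof of Theorem 1, Part 1: Sufficiency

The coupled $C^2$ map $(x,z)\mapsto(\phi x,F(z,\omega(\phi x)))$ preserves the ergodic measure $(\mathrm{id},f)_*\mu$. Its derivative is block triangular, so its exponents are the $\lambda_i$ and the $-\chi_j$. Applying (F1) and projecting gives, for every sensor,
$$\dim_H\nu_\omega\le\min(n,D(\omega)).\tag{6}$$
If $D<n$, then $\nu_\omega$ is singular. We show that, almost surely, singularity implies essential injectivity.

**Separated orbits rarely collide.** Fix an integer $N$, and take $J$ large in terms of $N$. Call a product $U\times V$ of open sets *separated* if there is $\eta>0$ with the following property. For $(x,y)\in U\times V$ and $i<n$, the point $\psi^ix$ is more than $\eta$ away from every other entry of the list $(\psi^jx,\psi^jy)_{0\le j\le J}$. Countably many separated products cover all pairs of nonperiodic points on different orbits.

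Fix $(x,y)$ in a separated product. Take bumps $p_i$ of radius $\eta$ and small height $\tau$ at the points $\psi^ix$, $i<n$, with $\|p_i\|_{\mathcal H}\le1$. By (3), the derivative of $f(x)-f(y)$ along $w+\sum a_ip_i$, for $a\in[-1,1]^n$, is
$$\tau\big(\Gamma_w(x)+O(\tau+\rho^J)\big).$$
If $\|\Gamma_w(x)^{-1}\|\le N$, this map of $a$ multiplies distances by at least $\tau/(2N)$. Lemma 1 gives, uniformly on $U\times V$,
$$\mathbb P\big(\|\Gamma_\omega(x)^{-1}\|\le N,\ |f(x)-f(y)|\le r\big)\le c'r^n.$$
Let $U_\omega=\{x\in U:\|\Gamma_\omega(x)^{-1}\|\le N\}$. By Fubini and Fatou, almost surely, for all our countably many choices of $N,U,V$,
$$\liminf_{r\to0}r^{-n}(\mu\times\mu)\{(x,y)\in U_\omega\times V:|f(x)-f(y)|\le r\}<\infty.\tag{7}$$

**Concluding argument.** Disintegrate $\mu=\int\mu_z\,d\nu_\omega(z)$ over $f$, and put $\pi=\int\mu_z\times\mu_z\,d\nu_\omega(z)$. This measure has marginals $\mu$ and is carried by $\{f(x)=f(y)\}$.

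If $f$ is not essentially injective, then $\pi\{x\ne y\}>0$. By Lemma 2, distinct points on the same orbit carry no $\pi$-mass, and $\Gamma_\omega$ is invertible almost everywhere. Hence $\pi(U_\omega\times V)>0$ for one of our choices.

The measure $d\sigma=\min(\mu_z(U_\omega),\mu_z(V))\,d\nu_\omega$ is then nonzero. It is dominated by both $f_*(\mu|_{U_\omega})$ and $f_*(\mu|_V)$. By (7) and Lemma 3, it is absolutely continuous, so $\nu_\omega$ is not singular. Proposition 1 completes the proof. ∎

### A.4 A collision estimate at all scales

For $0<s\le n$, define
$$\alpha_j=\min\big(1,(s-j+1)^+\big),\qquad C_s(t)=\sum_{j=1}^n\alpha_j\min(t,\chi_j).$$
The weights sum to $s$. The function $C_s$ is concave and vanishes at zero.

**Proposition 2.** Fix a profile $Q$ and $s\in(0,n]$. Almost surely, if $C_s<Q$ on $[0,\beta+1]$, then $\dim_H\nu_\omega\ge s$. If moreover $s=n$, then $\nu_\omega$ is absolutely continuous and $f_\omega$ is not essentially injective.

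*Proof.* By countability, it suffices to fix $\delta>0$ and work on the event
$$\Omega=\{\omega:C_s\le Q-\delta\text{ on }[0,\beta+1]\}.$$
We may assume that $\Omega$ is nonempty, so $Q(0)\ge\delta$. Fix an integer $L\ge3$ with $\rho^L\le e^{-\beta-2}$. Let $\varepsilon\in(0,1/4)$ be small, as specified in Step 4.

**Step 1: Good points.** Fix a set $Y$ from (5) and an integer $K_0$ that is large in terms of $\varepsilon$. Let $X$ consist of those $y\in Y$ for which, for every $K\ge K_0$, the points $\psi^jy$, $0\le j\le LK$, are pairwise more than $e^{-\varepsilon K}$ apart.

Let $X_\omega$ consist of those $y\in X$ that also satisfy the following for every $K\ge K_0$.

- Estimate (4) holds.
- We have $\|\Gamma_\omega(\psi^ky)^{-1}\|\le e^{\varepsilon K}$ for $k=0$, and for some $k$ in each subinterval of $[0,2K]$ of length $\varepsilon K$.

These conditions are jointly measurable in $(\omega,y)$. By Lemmas 2, 4 and 6 and the ergodic theorem, the sets $X_\omega$ almost surely cover almost all of $M$ as $Y$ and $K_0$ vary.

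Below, $a\lesssim b$ means $a\le c'e^{c\varepsilon K}b$. The constant $c$ is independent of $\varepsilon,Y,K_0$, while $c'$ may depend on them. Neither depends on $x,y,K,l,r$ or the realized sensor.

**Step 2: Counting pairs.** For $x,y\in X$, say that $y$ *escapes at scale $K$* if some $k\in[0,K]$ satisfies
$$d(\psi^ky,\psi^jx)>e^{-\varepsilon K}\quad\text{for all }|j|\le2LK.\tag{8}$$
Let $K(x,y)$ be the first such scale $K\ge K_0$. When it is finite, define the integer $l=l(x,y)\ge0$ by
$$e^{-l-1}<\min_{|j|\le LK}d(y,\psi^jx)\le e^{-l}.\tag{9}$$
By (8), this minimum exceeds $e^{-(\beta+\varepsilon)K}$. Thus $l\le(\beta+1)K$. We claim that
$$\mu\{y\in X:K(x,y)=K,\ l(x,y)=l\}\lesssim e^{-KQ(l/K)}.\tag{10}$$

For $K=K_0$ this is trivial. For $K>K_0$, there is no escape at scale $K-1$. Each $\psi^ky$ with $k<K$ therefore lies within $e^{-\varepsilon(K-1)}$ of some $\psi^jx$ with $|j|\le2LK$. Record such an index $j$ whenever $k$ is a multiple of $\lceil\varepsilon K/(2\beta)\rceil$. Also record an index attaining the minimum in (9).

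There are at most $(4LK+1)^{2\beta/\varepsilon+2}\lesssim1$ records. Two points $y,y'$ with the same record satisfy $d(y,y')\le2e^{-l}$ and
$$d(\psi^ky,\psi^ky')\le2e^{-\varepsilon(K-1)}e^{\varepsilon K/2}\le e^{-\varepsilon K/4}\qquad(0\le k<K).$$
Applying (5) at one point of each class proves (10). The same argument, omitting (9) and taking $l=0$, gives
$$\mu\{y\in X:K(x,y)\ge K\}\lesssim e^{-\delta K}.\tag{11}$$

**Step 3: The probability of a collision.** Fix $x,y\in X$ with finite values $K,l$, and let $r=e^{-R}\le1$. We claim that
$$\mathbb P\big(\omega\in\Omega,\ y\in X_\omega,\ |f(x)-f(y)|\le r\big)\lesssim r^se^{KQ(l/K)-\delta K}.\tag{12}$$

Write $x_j=\psi^jx$ and $y_j=\psi^jy$. Call these points *listed* when $0\le j\le LK$. Take $k$ from (8). On the event in (12), some $k'\in[k+n,k+n+\varepsilon K]$ satisfies $\|\Gamma_\omega(y_{k'})^{-1}\|\le e^{\varepsilon K}$. By a union bound, we may fix $k'$ and add this condition to the event. Call the resulting event $E$. Since $K_0$ is large, $k'+n-k\le2\varepsilon K$.

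*Two blocks of perturbations.* Put $\eta=e^{-(1+2\beta)\varepsilon K}$ and $\tau=\eta^{q+1}$, so that $\tau^{-1}\lesssim1$. For $0\le i<n$, we construct smooth functions $p_i,p_i'$ with
$$p_i(y_i)=\tau e^{-l},\qquad p_i'(y_{k'+i})=\tau,$$
each vanishing at all other listed points.

By (8) and the Lipschitz bound, $y_{k'+i}$ is at least $\eta$ away from every listed $x_j$. Since $y\in X$, the same holds for the other listed $y_j$. Let $p_i'$ be a bump of height $\tau$ and radius $\eta/2$.

The ball of radius $\eta/2$ about $y_i$ contains no other listed $y_j$, and at most one listed $x_j$. If it contains none, let $p_i$ be a bump of height $\tau e^{-l}$ on this ball. If it contains $x_j$, then (9) gives $d(y_i,x_j)\ge e^{-\beta n-l-1}$. In normal coordinates at $y_i$, there is then an affine function with bounded gradient that equals $e^{-l}$ at $y_i$ and vanishes at $x_j$. Let $p_i$ be its product with a bump of height $\tau$.

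These $2n$ functions are linearly independent. They have supremum norm $O(\tau)$ and $C^q$ norm $O(\tau\eta^{-q})=O(\eta)$. For large $K_0$, their $\mathcal H$-norms are at most one.

Following Lemma 1, fix $w\in E$, and let $\chi_j$ denote its forgetting rates. For $a,a'\in[-1,1]^n$, let $\Delta(a,a')$ be $f(y)-f(x)$ for the sensor $w+\sum a_ip_i+\sum a_i'p_i'$. By (3), unlisted times contribute only
$$O(\tau\rho^{LK})=O(\tau e^{-l-K})$$
to the change in $\Delta$ and to its first derivatives. We now bound the volume of $\{|\Delta|\le r\}$.

*The recent block.* By (3),
$$\partial_a\Delta=\tau e^{-l}\big(\Gamma_w(y)+O(\tau+e^{-K})\big).$$
The smallest singular value of $\Gamma_w(y)$ is at least $e^{-\varepsilon K}$, which dominates the error. For fixed $a'$, the map $a\mapsto\Delta$ thus multiplies distances by at least $\frac12\tau e^{-l-\varepsilon K}$. Hence
$$\operatorname{Leb}\{a:|\Delta(a,a')|\le r\}\lesssim e^{-n(R-l)^+}.\tag{13}$$

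*The distant block.* Start the network at $f_w(y_{k'+n})$ and feed it the inputs $w(y_{k'+i})+\tau a_i'$, for $i=n-1,\dots,0$. Call the resulting state $v(a')$. Then
$$v(0)=f_w(y_{k'}),\qquad Dv=\tau\big(\Gamma_w(y_{k'})+O(\tau)\big).$$
So $v$ multiplies distances by at least $\frac12\tau e^{-\varepsilon K}$, and $|v(a')-v(0)|<e^{-\varepsilon K}$. The recent block and the unlisted times change $\Delta$ by $O(e^{-l})$, so
$$\Delta(a,a')=G^{k'}_{w,y}(v(a'))-f_w(x)+O(e^{-l}).$$

Put $l'=\min(R,l)$. If the set in (13) is nonempty, then $G^{k'}_{w,y}(v(a'))$ lies in a fixed ball of radius $O(e^{-l'})$. Cover this ball by boundedly many balls of radius $e^{-l'}$ and apply (4). The volume of such $a'$ is
$$\lesssim e^{-\sum_j(l'-\chi_jk')^+}\lesssim e^{-\sum_j(l'-\chi_jK)^+}.\tag{14}$$
The second inequality holds because $k'\le(1+2\varepsilon)K$ implies $(l'-\chi_jk')^+\ge(l'-\chi_jK)^+-2\varepsilon l'$.

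*Combining the blocks.* The exponents in (13) and (14) add up to
$$\sum_j\big(R-\min(l,\chi_jK)\big)^+\ \ge\ \sum_j\alpha_j\big(R-\min(l,\chi_jK)\big)=sR-KC_s(l/K).$$
Since $w\in\Omega$, this is at least $sR-KQ(l/K)+\delta K$. The bound is uniform over $w\in E$, so Lemma 1 proves (12).

**Step 4: Summation.** Choose $\varepsilon$ so that the combined losses $e^{c\varepsilon K}$ in (10)–(12) are at most $e^{\delta K/4}$. By (11), pairs with $K(x,y)=\infty$ have measure zero.

Put $\kappa=\delta/(4\beta+4)$. By (9), $d(x,y)^{-\kappa}\le e^{\kappa+\delta K/4}$. Define
$$Z_r=\iint_{X_\omega\times X_\omega}d(x,y)^{-\kappa}\,\mathbf 1\{|f(x)-f(y)|\le r\}\,d\mu\,d\mu.$$
Multiplying (10) and (12), and summing over $K$ and $l\le(\beta+1)K$, gives
$$\mathbb E[\mathbf 1_\Omega Z_r]\le c'r^s\sum_KKe^{-\delta K/2}\le c''r^s.\tag{15}$$

**Step 5: Conclusions.** Let $\sigma=f_*(\mu|_{X_\omega})$. For $s'<s$, multiply (15) by $r^{-s'}$ and sum over dyadic $r$. Almost surely on $\Omega$, we obtain $\iint|z-z'|^{-s'}d\sigma\,d\sigma<\infty$. Thus $\sigma$ gives no mass to sets of dimension below $s'$. The sets $X_\omega$ cover almost all of $M$, so $\dim_H\nu_\omega\ge s$.

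Now let $s=n$. By Fatou's lemma, $Z=\liminf_{r\to0}r^{-n}Z_r$ is almost surely finite on $\Omega$. By Lemma 3, each $\sigma$ has an $L^2$ density. Hence $\nu_\omega$ is absolutely continuous.

Suppose that $f$ is essentially injective, and choose $X_\omega$ of positive measure. Partition it into finitely many Borel sets of diameter at most $\varrho$. Let $\sigma_i$ be the images under $f$ of the restrictions of $\mu$ to these sets. Injectivity makes the $\sigma_i$ mutually singular. Therefore
$$\|\sigma\|_{L^2}^2=\sum_i\|\sigma_i\|_{L^2}^2\le c\sum_iI(\sigma_i)\le c\varrho^\kappa Z.$$
Letting $\varrho\to0$ gives $\sigma=0$, a contradiction. ∎

### A.5 Proof of Theorem 1, Parts 2 and 3, and Theorem 2

Part 3 follows from Propositions 1 and 2 with $s=n$ and $Q\equiv h$, because $C_n\le\sum_j\chi_j$.

For the other claims, let $s\in(0,n]$ satisfy $s<D$. We first show that $C_s<H$ on $[0,\infty)$. At zero, Ruelle's inequality gives $H(0)\ge h>0$. For $0<t\le\chi_{\lceil s\rceil}$, definition (2) gives
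$$C_s(t)=st-\sum_j(t-\chi_j)^+<H(t).$$
For larger $t$, the function $C_s$ is constant and $H$ is nondecreasing.

In each case of Definition 1, Lemma 7 now supplies a profile $Q>C_s$.

- **Case (a).** Take $Q=H$.
- **Case (b).** Take $Q(t)=\max\{h+t,\ t(1+h/|\lambda_2|)\}$. For $t\le|\lambda_2|$, we have $H(t)=h+t$. For larger $t$, concavity gives
$$C_s(t)\le\frac{t}{|\lambda_2|}C_s(|\lambda_2|)<t\Big(1+\frac h{|\lambda_2|}\Big).$$
- **Case (c).** Take $Q(t)=h+m_+t$. This equals $H$ on $[0,\chi_n]$, and $C_s$ is constant beyond $\chi_n$.

Apply Proposition 2 simultaneously to all rational $s\in(0,n]$. Together with (6), this gives $\dim_H\nu_\omega=\min(n,D)$. If $D>n$, the choice $s=n$ gives absolute continuity and rules out essential injectivity. Proposition 1 then gives $\mathcal R(\omega)>0$. ∎

### A.6 Proof of Corollaries 1 and 2

By (2),
$$D-n=\inf_{t>0}\frac{H(t)-C_n(t)}t.$$
The ratio tends to infinity as $t\to0$ and to $m$ as $t\to\infty$. Also, $C_n-H$ is nonincreasing beyond $\chi_n$. Hence $n-D$ has the same sign as $\max_{0\le t\le\chi_n}(C_n(t)-H(t))$.

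In case (c), the function being maximized is $\sum_j\min(t,\chi_j)-m_+t-h$. It is concave, with slope $\#\{j:\chi_j>t\}-m_+$. Its maximum is $\sum_{j\le n-m_+}\chi_j-h$, where an empty sum is zero. Theorem 1 gives Corollary 1.

In Corollary 2, every forgetting rate equals $\chi=\log(1/\rho)$, so $C_n(t)=nt$ on $[0,\chi]$. The function $v\mapsto\sum_i(1+\lambda_iv)^+$ is convex, with slope $\sum_i\lambda_i=0$ at the origin. Thus $H(t)/t$ is nonincreasing. It follows that $n-D$ has the sign of $n-H(\chi)/\chi=n-n_*$, and Theorem 1 applies. ∎
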